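# Counting the Training Tasks of a Meta-learner Regularized by Tanh and $L^2$-SP

Claude

*Autonomous unpublished manuscript*

## Abstract

Shu, Meng and Xu (2023) regularize a meta-learner in two ways: its last activation is replaced by Tanh, and its weights are kept near their starting point ($L^2$-SP). We ask how many training tasks such a meta-learner needs. For a two-layer network of width $c$ with bounded spectral norms, any 1-Lipschitz first activation and a ridge learner, the worst-case answer at excess transfer risk $\varepsilon$ is

$$e^{\Theta(1/\sqrt\varepsilon)}\log c$$

for all sufficiently large $c$, whatever the support and query sizes. Ordinary episodic training attains this bound, with no task diversity assumption. Earlier bounds grow polynomially in $c$, and neither regularizer alone gives logarithmic growth. For a ReLU first layer the order is still $\log c$, with a coefficient between $e^{\Omega(\varepsilon^{-1/3})}$ and $e^{O(\varepsilon^{-1/2})}$, and no bound polynomial in $\log c$ and $1/\varepsilon$ holds. In supervised learning the same network has polynomial sample complexity independent of its width. The upper bound uses two linearizations and matrix concentration. The lower bound stores a Frankl–Wilson code in the weights.

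## 1. Introduction

A typical few-shot method has two parts. A wide network, shared by all tasks, computes features, and a small solver fits a predictor to the features of each support set. The network may have many more parameters than there are training tasks, so its capacity must be controlled by something other than its size.

In supervised learning, norms provide such control. In episodic training, however, the network is used twice in each prediction, on the support point and on the query point. The capacity that matters is therefore that of the inner products between features, and it need not behave like the capacity of the network with a fixed output layer.

### 1.1 Background of Meta-regularization

In their SLeM framework, Shu, Meng and Xu (2023) bound the transfer error through the Gaussian complexity of the meta-learner. They derive the Tanh and $L^2$-SP strategies from these bounds and report gains at feature dimensions 1600 and 16000. The bounds keep polynomial factors of the width after both strategies are applied, so they leave the following question open.

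> How many training tasks does a meta-learner need once both meta-regularizers are in force?

We study the two-layer architecture and ridge learner of their regression experiments. We bound the weights in spectral norm, since a wide orthogonal starting matrix already has Frobenius norm $\sqrt c$. Distance to the starting point is measured in Frobenius norm, as in $L^2$-SP.

### 1.2 Our Contributions

(1) We prove that episodic training needs at most $e^{O(1/\sqrt\varepsilon)}\log c$ tasks, plus a term independent of the width. This covers ridge and prototype learners and allows any shift between support and query data.

(2) We prove a matching lower bound for all meta-algorithms. For ReLU the lower bound has exponent $1/3$ in place of $1/2$.

(3) We show that higher powers of $\log c$ cannot remove the exponential dependence on accuracy. Supervised learning with the same network has neither this dependence nor any dependence on $c$.

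(4) We show that both regularizers are needed. For a ReLU first layer and a sufficiently small fixed accuracy, the results are as follows.

| Training mode | Regularizers | Samples or tasks needed |
|---|---|---|
| Supervised | Tanh and $L^2$-SP | $O(1)$ |
| Episodic | Tanh and $L^2$-SP | $\Theta(\log c)$ |
| Episodic | $L^2$-SP only | $\Omega(\log^a c)$ for any prescribed $a$ |
| Episodic | Tanh only | $\Omega(c)$ |

Section 2 sets up the model, Section 3 gives the general theory, and Section 4 discusses earlier work. Section 5 determines the task complexity of few-shot regression. All proofs are in the appendices.

## 2. The Task Complexity of a Regularized Meta-learner

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes a large absolute constant that may change between occurrences. Inputs lie in the unit ball of $\mathbb R^d$, with $d$ arbitrary, and regression labels lie in $[-1,1]$.

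**Training task set.** A task $\mu=(\mu^s,\mu^q)$ is drawn from an environment $\eta$. It produces an episode $D$ with $m$ i.i.d. support examples from $\mu^s$ and $n$ i.i.d. query examples from $\mu^q$. We observe episodes $D_1,\dots,D_T$ from $T$ independent tasks.

**Meta learning machine.** Fix a width $c\ge2$ and a 1-Lipschitz activation $\phi$ with $\phi(0)=0$. Fix starting weights $W_1^0\in\mathbb R^{c\times d}$ and $W_2^0\in\mathbb R^{c\times c}$ of spectral norm at most 1. Define

$$\mathcal H=\Big\{h(x)=\tanh\big(W_2\,\phi(W_1x)\big):\ \|W_j\|\le1,\ \|W_j-W_j^0\|_F\le1,\ j=1,2\Big\}.$$

Every $h\in\mathcal H$ has $\|h(x)\|\le1$. Its kernel is $k_h(x,x')=\langle h(x),h(x')\rangle$, and we put $\mathcal K=\{k_h:h\in\mathcal H\}$.

**Performance measure.** Let $\boldsymbol L_h(D)$ be the average query loss of the task-specific learner fitted to the support features. The transfer risk is $R_\eta(h)=\mathbb E\,\boldsymbol L_h(D)$. Episodic training returns a minimizer $\hat h\in\mathcal H$ of $\sum_t\boldsymbol L_h(D_t)$.

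In the lower bounds, a meta-algorithm may return any rule that maps a support set to a predictor. Its excess risk is its expected transfer risk minus $\inf_{h\in\mathcal H}R_\eta(h)$.

## 3. Learning Theory

### 3.1 Preliminaries

For a real-valued class $\mathcal F$, let

$$\mathfrak R_N(\mathcal F)=\sup_{x_1,\dots,x_N}\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\sigma_if(x_i),$$

where the $\sigma_i$ are independent uniform signs. Let $\mathrm{fat}_\gamma(\mathcal F)$ be the fat-shattering dimension at margin $\gamma$. If $\mathfrak R_N(\mathcal F)<\gamma$, then $\mathrm{fat}_\gamma(\mathcal F)<N$.

**Assumption 1 (Kernel-Lipschitz learner).** There is $L\ge1$ such that $0\le\boldsymbol L_h\le L$, and each episode $D$ has a probability measure $\nu_D$ on pairs of its inputs with

$$|\boldsymbol L_h(D)-\boldsymbol L_{h'}(D)|\le L\,\|k_h-k_{h'}\|_{L_2(\nu_D)}\qquad\text{for all }h,h'\in\mathcal H.$$

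Section 5.1 verifies this for ridge regression. It also holds for the $K$-way prototype learner with cross-entropy loss (Snell et al., 2017), with $L$ depending only on $K$. Indeed, each logit of that learner is a fixed combination of averages of kernel values.

### 3.2 Meta-Training with Logarithmically Many Tasks

Put $T_0(\varepsilon)=\exp\big(C\varepsilon^{-2}\log(2/\varepsilon)\big)$.

**Theorem 1.** *For $0<\varepsilon\le1$,*

$$\mathrm{fat}_\varepsilon(\mathcal K)\le e^{C/\sqrt\varepsilon}\log c+T_0(\varepsilon).$$

**Theorem 2.** *Let Assumption 1 hold and let $0<\varepsilon\le1$. For every environment and all $m,n$, episodic training has excess risk at most $\varepsilon$ as soon as*

$$T\ge e^{C\sqrt{L/\varepsilon}}\log c+T_0(\varepsilon/L).$$

The square root comes from combining two approximations of $h$. Polynomial approximation makes $h$ linear in a lifted parameter of norm $e^{O(1/\delta)}$, at error $\delta$. A second approximation has a much smaller norm, but uses a separate parameter on each of many cells of inputs.

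Matrix concentration tolerates many cells in one factor of an inner product, provided the other factor has only one cell. We thus control all of the kernel except a product of two polynomial approximation errors. That product has size $\delta^2$, so $\delta=\sqrt\varepsilon$ is enough.

### 3.3 The Number of Tasks a Meta-learner Can Store

The next theorem gives many groups of inputs with the following property. However they are labeled, one meta-learner collapses the two classes of every group to nearly opposite points.

**Theorem 3.** *Let $p\ge C$ be prime, let $b,M\ge2$ and $n_0\ge bp$ be integers, and let $J$ be a positive multiple of $M$. Put*

$$r=\sum_{l<b}\binom{n_0}{l},\qquad \ell=\binom{n_0}{p-1},\qquad Q=\frac JM\binom{n_0}{bp-1}.$$

*Suppose that $\log c\ge3J\ell\log p$, and that either*

1. *$0<\rho\le1/(Cr\sqrt M)$ and $\phi$ is a suitable triangle wave, or*
2. *$0<\rho\le1/(Cr^{3/2}\sqrt M)$ and $\phi$ is ReLU.*

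*Then there are starting weights and distinct inputs $x_i$, forming $Q$ groups of size $M$, with the following property. For every choice of labels $y_i\in\{\pm1\}$, there are $h_y\in\mathcal H$ and vectors $v_g$ with $\rho\le\|v_g\|\le\sqrt2\rho$ such that*

$$\|h_y(x_i)-y_iv_g\|\le\|v_g\|/100\qquad\text{whenever }x_i\text{ is in group }g.\tag{1}$$

### 3.4 Remarks

**Why supervised learning misses this capacity.** The direction $v_g$ depends on the group and on the whole labeling. One output layer cannot read all these directions. In an episode, a single labeled example reveals the relevant one.

**Scope.** The lower bounds use constructed starting weights, and widths doubly exponential in a power of $1/\varepsilon$. They determine what the norm constraints can guarantee. They make no claim about random starting weights.

## 4. Related Works

**Statistical learning to learn.** Baxter (2000) introduced the environment model. Maurer (2009) proved dimension-free transfer bounds for linear features with regularized least squares. For nonlinear features, Maurer et al. (2016), Tripuraneni et al. (2020) and Shu et al. (2023) use vector-valued Gaussian complexity, which grows polynomially with the feature dimension on $\mathcal H$. Aliakbarpour et al. (2024) give dimension-dependent task bounds for halfspaces over linear representations.

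**Norm-based bounds for networks.** The best earlier bound that we know to apply here follows from the covers of Bartlett et al. (2017). It is linear in $c$ up to logarithms. For supervised learning with one hidden layer, Vardi et al. (2022) proved width-free bounds around a zero starting point. Daniely and Granot (2024) allowed a nonzero starting point and obtained sample complexity $\varepsilon^{-2}$ times polylogarithmic factors. Theorem 5 shows that no bound of that form holds in our episodic model.

Magen and Shamir (2023) showed that a nonzero starting point can destroy width independence when an arbitrary Lipschitz function follows the first layer. From them we take the idea of letting the starting weights encode the example and the update encode the labeling. Our decoding has to be done by a single inner product.

**Locally decodable codes.** The logarithm in Theorem 1 is related to the exponential lower bound for two-query codes (Kerenidis and de Wolf, 2004) and its proof by matrix inequalities (Ben-Aroya et al., 2008). Our code is a real-valued variant of the matching vector constructions of Efremenko (2012) and Dvir and Gopi (2016), built on the set systems of Frankl and Wilson (1981). The polynomial lift of a neuron follows Goel et al. (2017).

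## 5. Application: Few-shot Regression

### 5.1 Basic Setting

We use the squared loss and the ridge learner

$$\hat w=\arg\min_w\frac1m\sum_{s=1}^m\big(\langle w,h(x_s)\rangle-y_s\big)^2+\lambda\|w\|^2,\qquad 0<\lambda\le1.$$

Its prediction is $f(x)=\frac1m\sum_s\alpha_sk_h(x_s,x)$, where $\alpha=(G/m+\lambda I)^{-1}y$ and $G$ is the support Gram matrix. We have $|f|\le\lambda^{-1/2}$ and $\|\alpha\|\le\sqrt m/\lambda$. For two meta-learners, the resolvent identity gives

$$|f(x)-f'(x)|\le\frac{\|G-G'\|_F}{\lambda^2m}+\frac1\lambda\Big(\frac1m\sum_s(k_h-k_{h'})(x_s,x)^2\Big)^{1/2}.$$

So Assumption 1 holds with $L=8\lambda^{-5/2}$. Here $\nu_D$ is the equal mixture of the uniform measures on support–support pairs and support–query pairs.

Except in Theorem 6, we set $\lambda=1$. Let $T^*(\varepsilon,c)$ be the least $T$ such that, for every choice of $d$, $\phi$ and starting weights, some meta-algorithm has excess risk at most $\varepsilon$ in every environment. Define $T^*_{\rm ReLU}\le T^*$ in the same way, with $\phi$ fixed to ReLU.

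### 5.2 Theoretical Analysis

All results below hold for every $m,n\ge1$.

**Theorem 4 (Main result).** *For $0<\varepsilon\le1/C$ and $\log c\ge T_0(\varepsilon)$,*

$$e^{1/(C\sqrt\varepsilon)}\log c\ \le\ T^*(\varepsilon,c)\ \le\ e^{C/\sqrt\varepsilon}\log c,$$

*and*

$$T^*_{\rm ReLU}(\varepsilon,c)\ge e^{\varepsilon^{-1/3}/C}\log c.$$

One might hope to exchange the exponential coefficient for a few more logarithms of the width. This is impossible.

**Theorem 5.** *For every integer $a\ge1$ there are $\beta>0$ and a sequence of pairs $(\varepsilon,c)$, with $\varepsilon\to0$, along which*

$$T^*_{\rm ReLU}(\varepsilon,c)\ge(\log c)^a\exp(\varepsilon^{-\beta}).$$

These two lower bounds use different support and query distributions, as SLeM permits. With a small ridge parameter, the obstruction also occurs without shift and at constant accuracy.

**Theorem 6.** *Let $\phi$ be ReLU, let $\lambda m\le1/C$, and let $c$ be sufficiently large in terms of $\lambda$ and $m$. There are starting weights and a family of environments, all with $\mu^s=\mu^q$ and $\inf_hR_\eta(h)\le0.02$, on which guaranteeing expected transfer risk at most $1/2$ requires*

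$$T\ge m^{-1}\exp\big((\lambda m)^{-1/3}/C\big)\log c.$$

Supervised learning with the same network is much easier.

**Proposition 7.** *The class $\{x\mapsto\langle w,h(x)\rangle:\|w\|\le1,\ h\in\mathcal H\}$ has Rademacher complexity at most $CN^{-1/4}\log^{3/4}(2N)$, for all $c$ and $d$.*

### 5.3 The Role of Each Meta-regularizer

**Proposition 8.** *Let $\phi$ be ReLU and let $c$ be sufficiently large.*

1. *Without the constraints $\|W_j-W_j^0\|_F\le1$, excess risk $1/C$ requires $c/C$ tasks.*
2. *With these constraints, but with ReLU in place of Tanh, for every integer $a\ge1$ there is $C_a$ such that excess risk $1/C_a$ requires $(\log c)^a/C_a$ tasks.*

Tanh therefore provably reduces the number of tasks needed to compete with the best member of the class. Shu et al. motivate Tanh by its bounded range. Here the features have norm at most 1 under either activation, and the gain comes from the smoothness of Tanh.

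## 6. Conclusion

Together, Tanh and $L^2$-SP make the task complexity of a two-layer meta-learner logarithmic in its width. Over 1-Lipschitz first activations, the worst-case coefficient is $e^{\Theta(1/\sqrt\varepsilon)}$. Neither factor appears in supervised learning with the same network. We have not determined the exact exponent for ReLU, which lies between $1/3$ and $1/2$.

## Appendix A. Theoretical Tools

### A.1 Cited Results

Besides symmetrization, contraction, bounded differences and Massart's lemma, we use four results.

**(T1)** (Vardi et al., 2022, Theorem 2.) For 1-Lipschitz $\phi$ with $\phi(0)=0$, the class $\{x\mapsto\langle v,\phi(Wx)\rangle:\|v\|\le1,\ \|W\|_F\le1\}$ on the unit ball has $\mathfrak R_N\le CN^{-1/2}\log^{3/2}(2N)$.

**(T2)** Let $\mathcal F$ be bounded by 1 and let $0<\delta<1$. On any $N$ points, $\mathcal F$ has a uniform $\delta$-cover of log-size at most $C(1+\mathrm{fat}_{\delta/C}(\mathcal F))\log^2(2N/\delta)$ (Alon et al., 1997). For any probability measure $\nu$, it has an internal $L_2(\nu)$ $\delta$-cover of log-size at most $C\,\mathrm{fat}_{\delta/C}(\mathcal F)\log(2/\delta)$ (Mendelson and Vershynin, 2003).

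**(T3)** (Tropp, 2015, Theorem 5.1.1.) Independent positive semidefinite $V\times V$ matrices $Y_l$ with $\|Y_l\|\le B$ satisfy

$$\mathbb E\Big\|\sum_lY_l\Big\|\le2\Big\|\sum_l\mathbb EY_l\Big\|+B\log V.$$

**(T4)** For $0<\delta\le1$, a 2-Lipschitz function on $[-1,1]$ vanishing at 0 is uniformly within $\delta$ of a polynomial of degree at most $C/\delta$ whose coefficients have absolute sum at most $e^{C/\delta}$. This is Jackson's theorem followed by expansion in Chebyshev polynomials.

### A.2 Scalar Projections of the First Layer

Write $\Delta=W_1-W_1^0$, with rows $\Delta_j$. Put $a(x)=W_1^0x$ and $z(x)=\phi(W_1x)$. Define $e$ by

$$\phi(a+t)=\phi(a)+\phi(t)+e(a,t).\tag{2}$$

Then $e$ is 2-Lipschitz in $t$, and $|e(a,t)|\le2\min(|a|,|t|)$.

**Lemma 9.** *Let $\mathcal S$ be the class of maps $x\mapsto\langle v,z(x)\rangle$ with $\|v\|\le1$ and $W_1$ admissible. Then $\mathfrak R_N(\mathcal S)\le CN^{-1/2}\log^{3/2}(2N)$. In particular, $\mathrm{fat}_\delta(\mathcal S)\le C\delta^{-3}$.*

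*Proof.* We bound $\mathbb E\sup\|\sum_i\sigma_iz(x_i)\|$ using (2). The first term contributes at most $\sqrt N$, and (T1) handles the second.

For the third, put $\alpha_j^2=\sum_ia_j(x_i)^2$, so that $\sum_j\alpha_j^2\le N$. Neurons with $\alpha_j=0$ contribute nothing. For the others, and for integers $l\ge1$, let

$$Y_{jl}=\sup_{\|w\|\le l\alpha_j/\sqrt N}\Big|\sum_i\sigma_i\,e\big(a_j(x_i),\langle w,x_i\rangle\big)\Big|.$$

Contraction gives $\mathbb EY_{jl}\le4l\alpha_j$. Bounded differences gives $\Pr(Y_{jl}\ge\mathbb EY_{jl}+s)\le e^{-s^2/(8\alpha_j^2)}$. Summing over $l$, the variable $\xi_j=\sup_l(Y_{jl}-5l\alpha_j)_+$ satisfies $\mathbb E\xi_j^2\le C\alpha_j^2$.

Choose the least $l\ge1$ with $\|\Delta_j\|\le l\alpha_j/\sqrt N$. Then coordinate $j$ of the third term is at most $5\sqrt N\|\Delta_j\|+5\alpha_j+\xi_j$ in absolute value. The norm of that term is thus at most $10\sqrt N+\|\xi\|$ for every admissible $\Delta$. Finally, $\mathbb E\|\xi\|\le C\sqrt N$. ∎

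### A.3 Linear Families

Let $X$ be a finite set of inputs and let $\pi:X\to[J]$ be a partition into cells. A family of maps $X\to\mathbb R^c$ is **$K$-linear over $\pi$** if there are fixed linear contractions $A_x$, from a Hilbert space to $\mathbb R^c$, such that each member has the form

$$x\mapsto A_x\Theta_{\pi(x)}\qquad\text{with }\|\Theta_1\|,\dots,\|\Theta_J\|\le K.$$

We call $K$ the size of the family. A family that is $K$-linear over one cell is $K$-linear over any partition. Over a common partition, the following rules hold.

- Applying a fixed contraction preserves the size.
- Sums of members of families of sizes $K_l$ form a family of size $K=\sum_lK_l$. Concatenate the operators $\sqrt{K_l/K}\,A^l_x$ and the parameters $\sqrt{K/K_l}\,\Theta^l$.
- Coordinatewise products, written $\odot$, multiply sizes. Take tensor products and extract the diagonal, which is a contraction.

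**Lemma 10.** *Let $\mathcal U$ be $K$-linear over one cell and let $\mathcal V$ be $K$-linear over $J$ cells. Let $g\ge1$ be an integer. For any $N\ge gJ+g^2\log(cN)$ pairs $(x_i,x_i')\in X^2$,*

$$\mathbb E\sup_{u\in\mathcal U,\,v\in\mathcal V}\Big|\frac1N\sum_i\sigma_i\langle u(x_i),v(x_i')\rangle\Big|\le K^2\sqrt{6/g}.$$

*Proof.* Assume $K=1$, and let $A_x$ and $A'_x$ be the operators of the two families. We may project the parameter $\Theta$ of $u$ onto the span of the ranges of the $A_{x_i}^{\mathsf T}$, which has dimension at most $cN$.

Sort the indices by the cell of $x_i'$, and split each cell into blocks of size at most $g$, using at most $N/g+J\le2N/g$ blocks in total. For a block $B$, put $Z_B=\sum_{i\in B}\sigma_i(A'_{x_i'})^{\mathsf T}A_{x_i}$. The parameter of $v$ is constant on each block, so

$$\Big|\sum_i\sigma_i\langle u(x_i),v(x_i')\rangle\Big|\le\sum_B\|Z_B\Theta\|\le\sqrt{2N/g}\ \Big\|\sum_BZ_B^{\mathsf T}Z_B\Big\|^{1/2}.$$

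The matrices $Z_B^{\mathsf T}Z_B$ are independent, have norm at most $g^2$, and have mean at most $|B|I$. By (T3), the expected norm of their sum is at most $2N+g^2\log(cN)\le3N$. Jensen's inequality finishes the proof. ∎

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

By monotonicity, we may assume that $\varepsilon$ is below a small absolute constant. Fix $N$ pairs of inputs, and let $X$ be the set of the at most $2N$ inputs in them. All approximations below are uniform on $X$.

**Step 1: splitting $\mathcal H$ into pieces.** Put $r=\lceil\varepsilon^{-2}\rceil$ and $\Delta'=W_2-W_2^0$. Keeping only the top $r$ singular values changes $\Delta'$ by at most $\varepsilon$ in spectral norm. Hence $\Delta'z(x)$ is within $\varepsilon$ of $U'\zeta(x)$, where $\|U'\|_F\le1$, $\|\zeta(x)\|\le1$, and each of the $r$ coordinates of $\zeta$ belongs to $\mathcal S$.

Replace each coordinate by an element of a fixed uniform $(\varepsilon/\sqrt r)$-cover of $\mathcal S$. Treat $\Delta x$ in the same way, using linear functionals of norm at most 1, whose fat-shattering dimension at margin $\delta$ is at most $\delta^{-2}$. We obtain maps $\zeta_1,\zeta_2$ from $X$ to the ball of radius 2 in $\mathbb R^r$ with

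$$\|\Delta x-U\zeta_1(x)\|\le2\varepsilon,\qquad\|\Delta'z(x)-U'\zeta_2(x)\|\le2\varepsilon,\qquad\|U\|_F,\|U'\|_F\le1.$$

Group the members of $\mathcal H$ into pieces according to $(\zeta_1,\zeta_2)$. By Lemma 9 and (T2), there are at most $e^{\mathcal E}$ pieces, where $\mathcal E=C\varepsilon^{-8}\log^2(2N/\varepsilon)$.

Fix a piece. The maps $x\mapsto U'\zeta_2(x)$ are 2-linear over one cell. Partition $X$ by the point nearest to $\zeta_1(x)$ in an $\varepsilon$-net of the ball. This partition $\pi$ has $J\le(5/\varepsilon)^r$ cells, and $\|\Delta x-\Delta x'\|\le6\varepsilon$ whenever $x$ and $x'$ share a cell.

**Step 2: a coarse approximation.** We claim that, for $\varepsilon\le\delta\le1$, the maps $z$ are within $10\delta$ of a family that is $e^{C/\delta}$-linear over one cell.

Apply (2) with $t_j=\langle\Delta_j,x\rangle$. The term $\phi(a(x))$ is a fixed map of norm at most 1, so it is 1-linear. Rows with $\Delta_j=0$ contribute nothing else. For the other rows, choose $\varrho_j\in2^{\mathbb Z}$ with $\|\Delta_j\|\le\varrho_j<2\|\Delta_j\|$. Then $\sum_j\varrho_j^2\le4$. Let $\Phi(x)=(x^{\otimes l})_{0\le l\le C/\delta}$, which has norm at most $C/\sqrt\delta$ on the unit ball.

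Apply (T4) to $s\mapsto\phi(\varrho_js)/\varrho_j$. It shows that $\phi(t_j)$ is within $\delta\varrho_j$ of $\langle\Theta_j,\Phi(x)\rangle$, for a vector $\Theta_j$ independent of $x$ with $\|\Theta_j\|\le\varrho_je^{C/\delta}$. The resulting operator is block diagonal in $j$. This term therefore has size $e^{C/\delta}$ and error $2\delta$.

Discard $e(a_j(x),t_j)$ unless $\delta|a_j(x)|\le\varrho_j\le|a_j(x)|/\delta$. This changes coordinate $j$ by at most $2\delta(\varrho_j+|a_j(x)|)$, and the vector by at most $6\delta$.

For given $x$ and $j$, at most $1+2\log_2(1/\delta)$ scales $\varrho\in2^{\mathbb Z}$ lie in that interval. For each of them, apply (T4) to $s\mapsto e(a_j(x),\varrho s)/\varrho$, and call the coefficients $\gamma_{x,j,\varrho,l}$. Give neuron $j$ one block for each scale. Its parameter is $\varrho_j\Phi(\Delta_j/\varrho_j)$ in block $\varrho_j$ and zero elsewhere. Its operator is $(\gamma_{x,j,\varrho,l}\,x^{\otimes l})_l$ in each block $\varrho$ of the interval and zero elsewhere. This operator does not depend on $\Delta$ and has norm at most $e^{C/\delta}$. The further error is $2\delta$, which proves the claim.

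**Step 3: a fine approximation.** We claim that the maps $z$ in the piece are within $11\varepsilon$ of a family that is $(C/\varepsilon)$-linear over $\pi$.

In each cell, evaluate $\Delta$ at one representative. Round each coordinate toward zero onto the grid $\{0\}\cup\pm(1+\varepsilon)^{\mathbb Z}$. The result $t$ has $\|t\|\le1$, and $z(x)$ is within $7\varepsilon$ of $\phi(a(x)+t)$ throughout the cell. In (2), both $\phi(a(x))$ and $\phi(t)$ are 1-linear over $\pi$.

Discard $e(a_j(x),t_j)$ unless $\varepsilon|a_j(x)|\le|t_j|\le|a_j(x)|/\varepsilon$, at a cost of $4\varepsilon$. Give neuron $j$ one coordinate for each nonzero grid point. Its parameter equals $t_j$ at the grid point $t_j$ and zero elsewhere. Its operator equals $e(a_j(x),s)/s$ at each grid point $s$ in the retained range and zero elsewhere. There are at most $C\varepsilon^{-2}$ such points, and each entry is at most 2 in absolute value. The operator has norm at most $C/\varepsilon$, which proves the claim.

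**Step 4: the Tanh layer.** Put $u=W_2z=W_2^0z+\Delta'z$. By Step 1, both claims also hold for $u$, with errors $C\delta$ and $C\varepsilon$.

Write $\tanh s=\sum_{l\ge1}\gamma_ls^l$. Since $\sum_l|\gamma_l|(3/2)^l=\tan(3/2)<15$ and $\|u\|\le1$, truncating at degree $l_0=\lceil C\log(2/\varepsilon)\rceil$ costs at most $\varepsilon$. If $\|\tilde u-u\|\le1/4$, then

$$\|\tilde u^{\odot l}-u^{\odot l}\|\le l(5/4)^l\|\tilde u-u\|.$$

Substitute the fine approximation in every term. This gives a map $h^{\rm f}$ within $C\varepsilon$ of $h$, in a family over $\pi$ of size $2(C/\varepsilon)^{l_0}\le e^{C/\sqrt\varepsilon}$.

Alternatively, in the term of degree $l$, substitute the coarse approximation with $\delta=l\sqrt\varepsilon$. This is allowed because $Cl_0\sqrt\varepsilon\le1/4$ for small $\varepsilon$. Its $l$-th power has size $e^{Cl/\delta}=e^{C/\sqrt\varepsilon}$. The total error is at most

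$$\varepsilon+C\sqrt\varepsilon\sum_l|\gamma_l|\,l^2(5/4)^l\le C\sqrt\varepsilon.$$

This gives a map $h^{\rm c}$ within $C\sqrt\varepsilon$ of $h$, in a family over one cell. Both families have size at most $K=e^{C/\sqrt\varepsilon}$.

**Step 5: the kernel.** Since $\|h^{\rm f}-h^{\rm c}\|\le C\sqrt\varepsilon$, the value $k_h(x,x')$ is within $C\varepsilon$ of

$$\langle h^{\rm c}(x),h^{\rm f}(x')\rangle+\langle h^{\rm f}(x),h^{\rm c}(x')\rangle-\langle h^{\rm c}(x),h^{\rm c}(x')\rangle.$$

Each term has a one-cell factor. Take $g=\lceil K^4/\varepsilon^2\rceil$ and $N\ge2g^2\log c+T_0(\varepsilon)$. If the constant in $T_0$ is large enough, then $N\ge gJ+g^2\log(cN)$ and $\mathcal E/N\le\varepsilon^2$. By Lemma 10, the kernels of each piece have Rademacher average at most $C\varepsilon$.

Because $|k_h|\le1$, the supremum over a piece has bounded differences $2/N$. Taking the maximum over all pieces therefore adds at most $\sqrt{2\mathcal E/N}$. Thus $\mathfrak R_N(\mathcal K)\le C\varepsilon$, and rescaling $\varepsilon$ proves the theorem. ∎

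### B.2 Proof of Theorem 2

Condition on the episodes, and put $\nu=\frac1T\sum_t\nu_{D_t}$ and $\delta=\varepsilon/(4L)$. By (T2), $\mathcal K$ has an internal $L_2(\nu)$ $\delta$-cover of log-size

$$S\le C\,\mathrm{fat}_{\delta/C}(\mathcal K)\log(2/\delta).$$

By Assumption 1, it induces an $L\delta$-cover of the episodic losses in the empirical $L_2$ norm. Symmetrization and Massart's lemma give

$$\mathbb ER_\eta(\hat h)-\inf_hR_\eta(h)\le2L\delta+2L\sqrt{2S/T}.$$

This is at most $\varepsilon$ when $T\ge2S/\delta^2$. Theorem 1 now gives the stated bound. ∎

## Appendix C. Proof of Theorem 3

**Step 1: two inner products.** Let $\mathcal A$ be the family of subsets of $[n_0]$ of size $bp-1$. For $A\in\mathcal A$, define two vectors indexed by subsets $S\subseteq[n_0]$:

$$e_A=(\mathbf 1[S\subseteq A])_{|S|<b}\in\{0,1\}^r,\qquad \tau_A=(\mathbf 1[S\subseteq A])_{|S|=p-1}\in\mathbb F_p^\ell.$$

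Let $P$ be the real polynomial of degree $b-1$ with roots $p-1,2p-1,\dots,(b-1)p-1$ and with $P(bp-1)=1$. Expand it as $P(t)=\sum_{l<b}\beta_l\binom tl$, and put $w_B=(\beta_{|S|}\mathbf 1[S\subseteq B])_{|S|<b}$. Then

$$\langle e_A,w_B\rangle=P(|A\cap B|),\qquad\langle\tau_A,\tau_B\rangle=\binom{|A\cap B|}{p-1}\bmod p.$$

By Lucas' theorem, the second product is 1 if $|A\cap B|\equiv-1\pmod p$ and is 0 otherwise. Hence both products equal 1 when $A=B$, and at least one of them vanishes when $A\ne B$.

**Step 2: the code.** Let $\Gamma=(\mathbb F_p^\ell)^J$. For $i=(A,j)\in\mathcal A\times[J]$, let $\tau_i\in\Gamma$ equal $\tau_A$ in component $j$ and zero elsewhere. Given the labels, put $\theta_i=0$ if $y_i=1$, and $\theta_i=(p-1)/(2p)$ if $y_i=-1$. Define $s:\Gamma\to\mathbb R^r$ by

$$s(z)=\sum_{i'=(B,j')}\theta_{i'}\,[\langle\tau_{i'},z\rangle]\,w_B,$$

where $[\cdot]$ is the representative in $\{0,\dots,p-1\}$. For every $i=(A,j)$ and every $z$,

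$$\langle e_A,\ s(z+\tau_i)-s(z)\rangle\equiv\theta_i\pmod1.\tag{3}$$

Indeed, by Step 1, each term with $i'\ne i$ is either unchanged by the shift or orthogonal to $e_A$. The term $i'=i$ contributes $\theta_i$ or $(1-p)\theta_i$, and $p\theta_i$ is an integer.

Since $e_A$ is integral, adding integers to the coordinates of $s(z)$ preserves (3). Independently replace each coordinate by a random representative in $(-1,1)$ with mean zero. Then $\langle e_A,s(z)\rangle$ has mean zero and variance at most $r/4$.

Put $\eta_0=10^{-5}$ and $\Lambda=\lceil\sqrt{r/\eta_0}\rceil+1$. Call $z$ bad for $A$ if $|\langle e_A,s(z)\rangle|>\Lambda-1$. By Chebyshev's inequality, this has probability at most $\eta_0/4$. By Hoeffding's inequality, the probability that some $A$ has more than $\eta_0|\Gamma|$ bad points is at most $2^{n_0}e^{-\eta_0^2|\Gamma|}$. This is less than 1, since $|\Gamma|\ge p^{n_0}$. Fix representatives for which no $A$ has that many bad points.

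**Step 3: reading a phase.** Define the triangle wave by $\mathrm{tri}(t)=t$ for $|t|\le1/4$ and $\mathrm{tri}(t+1/2)=-\mathrm{tri}(t)$. It is 1-Lipschitz and 1-periodic, and $|\mathrm{tri}(t)|+|\mathrm{tri}(t+1/4)|=1/4$.

For $z\in\Gamma$ and $\omega\in\{0,1/4\}$, put

$$f_A(z,\omega)=\mathrm{tri}\big(\langle e_A,s(z)\rangle-\omega+\tfrac14\big).$$

Then $|\Gamma|/32\le\|f_A\|^2\le|\Gamma|/16$. Let $\Pi_i$ be the isometry $(\Pi_if)(z,\omega)=f(z+\tau_i,\omega)$. By (3), for $i=(A,j)$, the entries of $\Pi_if_A$ and $y_if_A$ differ by at most $1/(2p)$. Therefore

$$\|\Pi_if_A-y_if_A\|\le(4/p)\|f_A\|.\tag{4}$$

For a scale $\kappa>0$ chosen below, we realize a function

$$\psi(t)=\kappa^{-1}\sum_{l=1}^q\alpha_l\,\phi\big(\kappa(t-t_l)\big).$$

In case 1, take $\phi(t)=\kappa\,\mathrm{tri}(t/\kappa)$, $q=1$, $\alpha_1=1$ and $t_1=0$, so that $\psi=\mathrm{tri}$. In case 2, take $\psi=\mathrm{tri}\cdot\mathbf 1_{[-\Lambda,\Lambda]}$. This function is continuous and piecewise linear, with $q=4\Lambda+2\le C\sqrt r$ breakpoints $t_l$ and slope changes $|\alpha_l|\le2$. In both cases $|t_l|\le\Lambda$ and $1\le\|\alpha\|\le2\sqrt q$.

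**Step 4: the first layer.** Put $N=J|\mathcal A|$, and choose a power of two $N'\in(N,2N]$. Assign to the indices $i$ distinct nonconstant rows $\chi_i\in\{\pm1\}^{N'}$ of the Walsh–Hadamard matrix. The inputs are

$$x_i=\big(e_A/\sqrt{2r},\ \chi_i/\sqrt{2N'}\big),\qquad i=(A,j).$$

For each $A$, divide its $J$ indices into groups of size $M$. Write $g(i)$ for the group of $i$.

Use $c_1=2|\Gamma|N'q$ neurons, indexed by $(z,\omega,\xi,l)$ with $\xi\in[N']$ and $l\in[q]$. Their preactivations on $x_i$ are

$$\kappa\big(\langle e_A,s(z)\rangle-\omega-t_l+\chi_i(\xi)/4\big).$$

Let $W_1^0$ produce the last summand. Its columns are orthogonal, and its norm is $\kappa\sqrt{2c_1}/4$. Let $\Delta$ produce the rest, taking the constants from the coordinate $S=\emptyset$ of $e_A$. Each row of $\Delta$ has norm at most $\kappa\sqrt{2r}(\sqrt r+\Lambda+1)\le C\kappa r$. With $\kappa=1/(Cr\sqrt{c_1})$, both $\|W_1^0\|$ and $\|\Delta\|_F$ are at most $1/2$. So $W_1$ is admissible, and only $\Delta$ depends on the labels.

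**Step 5: the second layer.** Take $W_2=W_2^0$ to be the composition of two contractions. The first sums over $l$ with weights $\alpha_l/\|\alpha\|$. On input $x_i$, its output has the form

$$\frac\kappa{\|\alpha\|}\big(\tilde f_A\otimes\chi_i+f'_A\otimes\mathbf 1\big)$$

for some $f'_A$. Here, with $t=\langle e_A,s(z)\rangle$,

$$\tilde f_A(z,\omega)=\tfrac12\big[\psi(t-\omega+\tfrac14)-\psi(t-\omega-\tfrac14)\big].$$

Each entry of $\tilde f_A$ is $0$, $1/2$ or $1$ times the corresponding entry of $f_A$, and the two agree when $z$ is not bad. Hence

$$\|\tilde f_A-f_A\|\le\sqrt{2\eta_0}\,\|f_A\|.\tag{5}$$

The second map sends $f\otimes\chi_i/\sqrt{N'}$ to $M^{-1/2}(\Pi_if)\otimes\mathbf e_{g(i)}$ for every $f$ and $i$, where the $\mathbf e_g$ are standard basis vectors. It vanishes on the orthogonal complement of these subspaces. It is a contraction by Cauchy–Schwarz, because each group has $M$ members.

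Put $\beta=\kappa\sqrt{N'}/(\|\alpha\|\sqrt M)$. The second-layer preactivation on $x_i$ is $\beta(\Pi_i\tilde f_A)\otimes\mathbf e_{g(i)}$. Its entries are at most $1/r$ in absolute value, so Tanh changes it by a relative error of at most $r^{-2}$. Set $v_g=\beta f_A\otimes\mathbf e_g$. By (4) and (5), the relative error in (1) is at most

$$4/p+\sqrt{2\eta_0}+r^{-2}<1/100\qquad\text{for }p\ge1000.$$

Moreover, $\rho_0\le\|v_g\|\le\sqrt2\rho_0$, where $\rho_0=\beta\sqrt{|\Gamma|/32}\ge1/(Crq\sqrt M)$. Scaling $W_2$ down gives any $\rho\le\rho_0$. Both layers have at most $c_1\le CJ4^{n_0}p^{J\ell}\le p^{3J\ell}\le c$ neurons, and we pad them with zeros. ∎

## Appendix D. Proofs for Few-shot Regression

### D.1 From Stored Tasks to Excess Risk

Suppose (1) holds with $M=2$. Turn each group $\{i,i'\}$ into a task whose support distribution is concentrated at $(x_i,y_i)$ and whose query distribution is concentrated at $(x_{i'},y_{i'})$. Let $\eta$ be uniform on these $Q$ tasks. With the meta-learner $h_y$, the ridge prediction satisfies

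$$y_{i'}f(x_{i'})=\frac{\langle y_ih_y(x_i),\,y_{i'}h_y(x_{i'})\rangle}{1+\|h_y(x_i)\|^2}\in[\rho^2/3,\,1].$$

Thus $R_\eta(h_y)\le1-\rho^2/3$.

Now draw $y$ uniformly at random. With probability at least $1-T/Q$, the test task was not seen in training. Its query label is then independent of everything observed, so any prediction has expected squared loss at least 1. For some $y$, the excess risk is therefore at least $\rho^2/3-T/Q$. Consequently,

$$\text{excess risk at most }\rho^2/6\ \text{ requires }\ T\ge Q\rho^2/6.\tag{6}$$

### D.2 Proof of Theorem 4

The upper bound follows from Theorem 2 with $L=8$, after enlarging the constant in $T_0$.

For the lower bounds, use Theorem 3 with $b=2$ and $n_0=6p$. Then $r=6p+1$, $\ell\le2^{6p}$, and

$$\binom{6p}{2p-1}\Big/\ell=\prod_{j=p}^{2p-1}\frac{6p-j+1}{j}\ge2^p.$$

Suppose $\log c\ge3M\ell\log p$. The largest admissible multiple $J$ of $M$ is at least $\log c/(6\ell\log p)$. Hence

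$$Q\ge\frac{2^p\log c}{6M\log p}.\tag{7}$$

Take $M=2$. We can have $\rho^2/6\ge1/(Cp^2)$ for the triangle wave and $\rho^2/6\ge1/(Cp^3)$ for ReLU. By Bertrand's postulate, choose $p$ of order $\varepsilon^{-1/2}$ or $\varepsilon^{-1/3}$, respectively, so that $\rho^2/6\ge\varepsilon$. The width condition follows from $\log c\ge T_0(\varepsilon)$. For small $\varepsilon$, (6) and (7) give $T\ge e^{p/2}\log c$. ∎

### D.3 Proof of Theorem 5

Take $b=2a+4$, $n_0=(bp)^2$, $J=M=2$, $c=\lceil\exp(n_0^p)\rceil$ and $\varepsilon=n_0^{-4b}$. Let $p$ tend to infinity through the primes.

The width condition holds because $\ell\le n_0^{p-1}$. Since $r\le n_0^b$, the ReLU construction allows $\rho^2/6\ge\varepsilon$ for large $p$. Also,

$$Q=\binom{n_0}{bp-1}\ge n_0^{(bp-1)/2}.$$

By (6), for large $p$,

$$T\ge n_0^{(a+2)p-4b-1}\ge(\log c)^ae^p.$$

Finally, $p\ge(bp)^{8/9}=\varepsilon^{-1/(9b)}$ for large $p$. So we may take $\beta=1/(9b)$. ∎

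### D.4 Proof of Theorem 6

Use the ReLU construction with $b=2$, $n_0=6p$, $M=10m$ and $\rho=10\sqrt\lambda$. This is possible for a prime $p$ of order $(\lambda m)^{-1/3}$. In task $g$, let both distributions be uniform on the labeled points of group $g$. Let $\eta$ be uniform on the tasks.

For $h_y$, the vector $v_g/\|v_g\|^2$ has ridge objective at most $10^{-4}+10^{-2}$. Hence $\|\hat w\|^2\le1.01/\rho^2$, and some support point has absolute residual at most $0.101$. By (1), the quantities $y_i\langle\hat w,h_y(x_i)\rangle$ within a group differ by at most $0.03$. Every absolute residual is therefore at most $0.14$, and $R_\eta(h_y)\le0.02$.

For uniformly random $y$, the label of a test query is unobserved with probability at least $1-T/Q-m/M$. Every meta-algorithm thus has average risk at least $0.9-T/Q$. Risk at most $1/2$ requires $T\ge0.4Q$, and (7) finishes the proof. ∎

### D.5 Proof of Proposition 7

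Put $u=W_2z$ and $\vartheta(t)=t-\tanh t$. Then

$$\langle w,h\rangle=\langle w,u\rangle-\sum_jw_j\vartheta(u_j).$$

The functions $\langle w,u\rangle$ and $u_j$ belong to $\mathcal S$. The map $\vartheta$ is odd and 1-Lipschitz, with $|\vartheta(t)|\le t^2$ on $[-1,1]$.

The terms with $|w_j|\le\delta$ sum to at most $\delta\|u\|^2\le\delta$ in absolute value. The remaining weights have absolute sum at most $1/\delta$. By contraction and convexity, the complexity is at most $(1+1/\delta)\mathfrak R_N(\mathcal S)+\delta$. Take $\delta=\mathfrak R_N(\mathcal S)^{1/2}$ and apply Lemma 9. ∎

### D.6 Proof of Proposition 8

**Part 1.** Pair up the inputs $x_i=\mathbf e_i$. Take $W_1=I$ and $W_2\mathbf e_i=y_i\mathbf e_{g(i)}/\sqrt2$. Then (1) holds with zero error, with $Q=\lfloor c/2\rfloor$ and $\rho=\tanh(1/\sqrt2)$. Apply (6).

**Part 2.** Index the tasks by the subsets $I\subseteq[n_0]$ of size $a$. Given labels $y_I$, define a Reed–Muller codeword on $\mathbb F_2^{n_0}$ by

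$$f(z)=(-1)^{\sum_{I:\,y_I=-1}\prod_{j\in I}z_j}.$$

Taking the finite difference in the directions of $I$ gives $\prod_{S\subseteq I}f(z+\mathbf 1_S)=y_I$ for every $z$.

Choose Hadamard rows $\chi_I\in\{\pm1\}^{N'}$ as in Appendix C, and put $\kappa=(2^{n_0}N')^{-1/2}$. The query input of task $I$ is $(\chi_I/\sqrt{N'},1,0)$, with label $y_I$. Its support input is $(0,0,1)$, with label 1.

The first layer copies the last two coordinates. On the query input it also computes $\big(\pm\kappa(\chi_I(\xi)+f(z))\big)_+$ for all $(z,\xi)$. Only one column of its weight matrix depends on $y$, and that column has bounded norm.

For signs $\chi$ and $f$ we have $|\chi+f|-1=\chi f$. Shifts controlled by $\chi_I$ are contractions, as in Appendix C. Hence a fixed matrix of norm at most $C_a$ produces the preactivations

$$\kappa\Big(\sum_{S\subseteq I}\varsigma_S\,\chi_I(\xi)f(z+\mathbf 1_S)-2^a+1\Big).$$

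There is one for each $(z,\xi)$ and each sign vector $\varsigma\in\{\pm1\}^{2^a}$ with product 1, where subsets of $I$ are identified with subsets of $[a]$. For each $(z,\xi)$, exactly one of these is positive if $y_I=1$, and it equals $\kappa$. None is positive if $y_I=-1$. One further column makes all these neurons equal $\kappa$ on the support input.

The support–query kernel is thus $\mathbf 1[y_I=1]$. Dividing the inputs and weights by constants depending only on $a$ enforces all norm constraints, and multiplies the kernel by some $\gamma_a\in(0,1]$.

For uniformly random $y$, this meta-learner has average risk at most $1-\gamma_a/4$. As in Section D.1, every meta-algorithm has average risk at least $1-T/\binom{n_0}a$. So excess risk $\gamma_a/8$ requires $T\ge\gamma_a\binom{n_0}{a}/8$. The width is at most $C_a2^{n_0}n_0^a$, so we may take $n_0$ of order $\log c$. ∎
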